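# A Short Proof of the $L_1$ Second Derivative Formula for Simple Interior Zeros

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In this note we give a short proof of a corrected form of the main theorem of Wolfe [1, Theorem 1]. That theorem computes the second derivative of the $L_1$ error of a smooth nonlinear family when the error curve has finitely many zeros, all simple and interior. Our proof of the formula rests on the monotonicity of the sign function. It needs neither the implicit function theorem nor a passage from directional to Fréchet derivatives.

The setting is the following. Let $S$ be an open subset of Euclidean space $E^N$, give $C[a,b]$ the uniform norm $\|\cdot\|$, and let $A:S\to C[a,b]$. Primes denote Fréchet derivatives with respect to the parameter, and a dot denotes $d/dt$. We assume that

(A1) $A$ is twice continuously differentiable on $S$.

(A2) Each $A(y)$ belongs to $C^1[a,b]$, and $y\mapsto \dot A(y)$ is continuous from $S$ to $C[a,b]$.

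Both follow from the standing assumptions of [1]. For $f\in C[a,b]$, $y\in S$ and $h\in E^N$, put

$$\epsilon_y=A(y)-f,\qquad F(y)=\int_a^b|\epsilon_y|\,dt,\qquad G(y,h)=\int_a^b \operatorname{sgn}(\epsilon_y)\,A'(y,h)\,dt,$$

where $\operatorname{sgn}0=0$. Let $Z(y)$ be the zero set of $\epsilon_y$.

The statement in [1] is false as printed, for two reasons. First, its sum over the zeros lacks a factor 2. Second, it asserts continuity of $F''$ when $f$ is merely differentiable, although the proof uses continuity of $\dot f$. Counterexamples are given in the last section. We prove the corrected formula assuming only that $f$ is differentiable at the zeros, with $F'$ differentiated relative to the set where it exists. We prove ordinary twice differentiability near the given point, and continuity of $F''$ at that point, when $\dot f$ exists near the zeros and is continuous at them. This includes every case to which the argument of [1] applies.

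Wolfe follows each zero along a line in parameter space by the implicit function theorem, and distinguishes cases according to the direction in which it moves. One can shorten this by splitting the integral at the moving zeros and using Leibniz's rule, but the zeros must still be constructed as differentiable functions of the parameter. For linear families the formula underlies the Newton methods of Glashoff and Schultz [2] and Watson [3]. The closest recent work is that of D. Wachsmuth and G. Wachsmuth [4], who differentiate the sign map, with the correct factor 2, at $C^1$ functions of any number of variables having a nondegenerate zero set. They first obtain a Gâteaux derivative and then prove its continuity using the implicit function theorem.

We instead divide the error curve by its difference quotient at a zero, which turns the curve into a straight line. This factorization is Carathéodory's description of the derivative (see [5]). Monotonicity arguments that need a derivative at only one point are familiar from the theory of medians and quantiles; see [6, Section 3A] and [7, Chapter 21]. No result from these sources is used below.

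We need two elementary facts. The first is the classical formula for $F'$ (see Kripke and Rivlin [8]), which we prove for completeness.

LEMMA 1. *If $Z(y)$ has measure zero, then $F$ is differentiable at $y$. Wherever $F$ is differentiable, $F'(y,\cdot)=G(y,\cdot)$.*

*Proof.* Let $u=A(y+k)-A(y)=A'(y,k)+o(|k|)$. Off $Z(y)$, the function $|\epsilon_y+u|-|\epsilon_y|-u\operatorname{sgn}\epsilon_y$ is bounded by $2\|u\|$ and vanishes except where $0<|\epsilon_y|\le\|u\|$. The measure of this last set tends to zero with $k$. Hence

$$F(y+k)-F(y)=G(y,k)+\int_{Z(y)}|A'(y,k)|\,dt+o(|k|).\tag{1}$$

The integral vanishes if $Z(y)$ has measure zero. In any case it is even in $k$, so its derivative at $k=0$, if it has one, is zero. ∎

The second fact takes the place of the implicit function theorem.

LEMMA 2. *If $w$ is continuous on $[-\delta,\delta]$ and $|w|\le\delta$ there, then*

$$2\min w\ \le\ \int_{-\delta}^{\delta}\big[\operatorname{sgn}(t+w(t))-\operatorname{sgn}t\big]\,dt\ \le\ 2\max w .$$

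*Proof.* The integral is nondecreasing in $w$, and it equals $2c$ when $w$ is a constant $c\in[-\delta,\delta]$. ∎

## DERIVATIVES

We can now state and prove the corrected theorem.

THEOREM 1. *Let $f\in C[a,b]$ and $x\in S$. Suppose that $\epsilon=\epsilon_x$ has exactly $K\ge0$ zeros $t_1,\dots,t_K$ in $[a,b]$, that they lie in $(a,b)$, and that each $\dot\epsilon(t_j)$ exists and is nonzero. Put*

$$H(x,h,k)=2\sum_{j=1}^K\frac{A'(x,h)(t_j)\,A'(x,k)(t_j)}{|\dot\epsilon(t_j)|}+\int_a^b\operatorname{sgn}(\epsilon)\,A''(x,h,k)\,dt.\tag{2}$$

(i) *As $k\to0$, uniformly for $|h|\le1$,*

$$G(x+k,h)=G(x,h)+H(x,h,k)+o(|k|).\tag{3}$$

*Thus $F'$ exists at $x$ and is Fréchet differentiable there relative to its domain, with derivative $H(x,\cdot,\cdot)$. This is the ordinary second Fréchet derivative whenever $F'$ exists near $x$.*

(ii) *If also $\dot f$ exists near each $t_j$ and is continuous at $t_j$, then $F$ is twice Fréchet differentiable on a neighborhood of $x$, with $F''=H$, and $F''$ is continuous at $x$. If $\dot f$ is continuous near each $t_j$, then $F$ is of class $C^2$ near $x$.*

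*Proof.* (i) By Lemma 1 only (3) needs proof, and by linearity in $h$ we may fix $h$. Put

$$u=A(x+k)-A(x),\qquad v=A'(x+k,h),\qquad D=\operatorname{sgn}(\epsilon+u)-\operatorname{sgn}\epsilon .$$

In the uniform norm, $u=A'(x,k)+o(|k|)$ and $v=A'(x,h)+A''(x,h,k)+o(|k|)$. Therefore

$$G(x+k,h)-G(x,h)=\int_a^b Dv\,dt+\int_a^b\operatorname{sgn}(\epsilon)\,A''(x,h,k)\,dt+o(|k|).$$

If $K=0$, then $D=0$ for small $k$ and we are done. Otherwise cut $[a,b]$ into $K$ closed intervals, each with one zero in its interior. Let $J$ be one of them, and translate its zero to $0$.

On $J$ we have $\epsilon(t)=t\,q(t)$, where $q$ is continuous and nowhere zero and $q(0)=\dot\epsilon(0)$. We may suppose $q>0$, since replacing $(A,f)$ by $(-A,-f)$ changes neither $Dv$ nor (2). Put $w=u/q$ and $\delta=\max_J|w|=O(|k|)$. Dividing by $q$ gives

$$D(t)=\operatorname{sgn}(t+w(t))-\operatorname{sgn}t\qquad(t\in J),$$

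which vanishes for $|t|>\delta$. For small $k$ the interval $[-\delta,\delta]$ lies in $J$. Since $q$ and the $N$ functions $(\partial A/\partial x_i)(x)$ are continuous at $t=0$, we have, uniformly for $|t|\le\delta$,

$$v(t)=A'(x,h)(0)+o(1),\qquad w(t)=\frac{A'(x,k)(0)}{q(0)}+o(|k|).$$

The first estimate together with $\int_J|D|\,dt\le4\delta$, and then the second together with Lemma 2, give

$$\int_J Dv\,dt=A'(x,h)(0)\int_{-\delta}^{\delta}D\,dt+o(|k|)=\frac{2A'(x,h)(0)\,A'(x,k)(0)}{|\dot\epsilon(0)|}+o(|k|).$$

Summing over the $K$ intervals proves (3).

(ii) By (A2), the function $(y,t)\mapsto\dot\epsilon_y(t)$ is continuous at each $(x,t_j)$. Choose disjoint closed intervals $I_j\subset(a,b)$ centered at the $t_j$, and an open neighborhood $U$ of $x$, so that $\dot\epsilon_y$ has the sign of $\dot\epsilon(t_j)$ on $I_j$ for all $y\in U$. Shrink $U$ so that $\epsilon_y$ has the sign of $\epsilon$ outside the interiors of the $I_j$. Then $\epsilon_y$ has one simple zero $t_j(y)$ inside each $I_j$ and no other zeros. As the $I_j$ may be taken arbitrarily short, $t_j(y)\to t_j$ when $y\to x$.

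Lemma 1 and part (i), applied at each $y\in U$, give $F'=G$ and $F''=H$ on $U$. Each term of the sum in (2) is continuous at $x$. So is the integral, because $A''$ is continuous and $\operatorname{sgn}\epsilon_y=\operatorname{sgn}\epsilon$ except between $t_j$ and $t_j(y)$. If $\dot f$ is continuous on the $I_j$, the same conclusion applies at every point of $U$. ∎

*Remark* 1. Part (i) does not use (A2), and it allows the perturbed error curve to have infinitely many zeros. The points $t_j(y)$ enter only in part (ii), and they are never differentiated.

The second order test for a minimum requires only part (i).

COROLLARY 1. *Under the hypotheses of Theorem 1(i),*

$$F(x+k)=F(x)+G(x,k)+\tfrac12H(x,k,k)+o(|k|^2).$$

*In particular, if $G(x,\cdot)=0$ and $H(x,k,k)>0$ for all $k\ne0$, then $x$ is a strict local minimum of $F$.*

*Proof.* For $\varphi\in C^1[0,1]$ we have $|\varphi(1)|-|\varphi(0)|=\int_0^1\operatorname{sgn}(\varphi)\,(d\varphi/ds)\,ds$. To see this, apply the fundamental theorem of calculus to $(\varphi^2+\eta)^{1/2}$ and let $\eta\downarrow0$. Take $\varphi(s)=\epsilon_{x+sk}(t)$ and integrate over $t$. By Fubini's theorem,

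$$F(x+k)-F(x)=\int_0^1G(x+sk,k)\,ds.$$

Now insert (3). ∎

*Remark* 2. The sum in (2) is nonnegative when $h=k$. Hence the positivity condition of [1, Corollary 2], which omits the factor 2, implies the one above and remains sufficient for a strict local minimum.

## COUNTEREXAMPLES

It remains to justify the changes made to the statement in [1]. Throughout this section $[a,b]=[-1,1]$, $S=E^1$, $A(y)$ is the constant function $y$, and $x=0$. In each example $f$ is differentiable, vanishes only at $0$, and has $\dot f(0)=1$. Thus every hypothesis of [1, Theorem 1] holds.

EXAMPLE 1. The factor 2 is needed. For $f(t)=t$ we have $F(y)=1+y^2$ when $|y|\le1$. Hence $F''(0)=2$, whereas the printed formula gives $1$.

EXAMPLE 2. Differentiability of $f$ does not make $F''$ continuous. Let $f(t)=t+\frac14t^2\sin(1/t)$, with $f(0)=0$. For $0<|t|\le1$,

$$\dot f(t)=1+\tfrac12t\sin(1/t)-\tfrac14\cos(1/t)\ge\tfrac14 .$$

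So $f$ is strictly increasing, and $F'$ exists everywhere by Lemma 1. Theorem 1(i) gives $F''(f(t))=2/\dot f(t)$ for $|t|<1$. This equals $8/3$ at $t=1/(2\pi n)$ for every $n\ge1$, while $F''(0)=2$.

EXAMPLE 3. The derivative $F'$ need not exist on any neighborhood of $x$, so the words "relative to its domain" cannot be omitted from Theorem 1(i). Let $c_n=4^{-n}$. Take a smooth function $\psi$ with $0\le\psi\le1$ that equals $1$ near $0$ and vanishes outside $[-1,1]$, and put

$$f(t)=t-\sum_{n\ge1}(t-c_n)\,\psi\!\left(\frac{t-c_n}{c_n^2}\right).$$

The terms are supported in the disjoint intervals $|t-c_n|\le c_n^2$. On the $n$th interval $f(t)$ lies between $t$ and $c_n$, so that $f(t)>0$ and $|f(t)-t|\le c_n^2\le2t^2$. Hence $f$ is differentiable, vanishes only at $0$, and has $\dot f(0)=1$. But $f$ is identically $c_n$ near $c_n$, so $Z(c_n)$ has positive measure. By (1), $F$ has a corner at each $c_n$, and $c_n\to0$.
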